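# Convex functions with no steepest descent curve from any point

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $3<p<\infty$, we construct a Lipschitz convex function $f$ of class $C^2$ on $L_p(0,1)$ whose gradient flow equation has no solution on any time interval, whatever the initial value. Thus the distance $\operatorname{dist}(\partial f(x),0)$ is not the rate of decrease of $f$ along any arc. The same happens for a $C^\infty$ convex function on $\ell_2$ with a suitable uniformly convex and uniformly smooth norm, arbitrarily close to the usual one. Finally, every infinite-dimensional Banach space has an equivalent norm for which some Lipschitz convex function without minimizers has no steepest descent curve at all.

*Keywords:* convex function, subdifferential, slope, gradient flow, doubly nonlinear equation, Peano's theorem

*Classification:* Primary 34G20, 49J52; Secondary 46B03, 47J35

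Let $f$ be a continuous convex function on a real Banach space $X$. The *slope* of $f$ at $x$ is
$$\lambda_f(x)=\operatorname{dist}\big(\partial f(x),0\big).$$
Veselý [13] reduced the distance between two subdifferentials to a number of this form, and computed it from the restrictions of $f$ to lines:
$$\lambda_f(x)=\sup_{\|v\|=1}\ \liminf_{s,t\to0+}\frac{|f(x+tv)-f(x-sv)|}{t+s}.$$
We ask whether this infinitesimal rate must ever be realized along an arc.

Since $f(x)-f(y)\le\lambda_f(x)\|x-y\|$, every $1$-Lipschitz curve $u:[0,T]\to X$ satisfies $(f\circ u)'\ge-\lambda_f\circ u$ almost everywhere. We call such a curve a *steepest descent curve* if $T>0$ and
$$(f\circ u)'(s)=-\lambda_f(u(s))<0\quad\text{for almost every }s. \tag{1}$$
Up to parametrization, these are the nonstationary arcs of the curves of maximal slope (cf. [1], [11]). In a reflexive space they correspond to the solutions of the gradient flow equation
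$$J(u')+\partial f(u)\ni0,\qquad J=\partial\big(\tfrac1\alpha\|\cdot\|^\alpha\big),\quad 1<\alpha<\infty. \tag{2}$$

In a Hilbert space, a steepest descent curve starts from every point that is not a minimizer [2]. In other spaces, existence is known under compactness assumptions, in particular in finite dimension [1], [3], [9]. The Hilbert space proof does not carry over, because the flow need not be contractive [7], [8].

For general continuous vector fields in infinite dimension there are two degrees of nonexistence. One initial value problem may be unsolvable (Godunov [5]), or the equation may have no solution whatsoever (Shkarin [12], Hájek and Johanis [6]). The fields in those papers can be designed freely. In (2), the field is the composition of a subdifferential with a duality map prescribed by the norm.

We show that the second, total, kind of nonexistence occurs for (2), with functions that are finite and Lipschitz on the whole space. Theorem 2 does this in $L_p(0,1)$, $3<p<\infty$, with the usual norm, for an arbitrarily small smooth convex perturbation of a linear functional. Theorem 3 does it for a $C^\infty$ function on a slightly renormed Hilbert space. Theorem 4 does it in every infinite-dimensional Banach space, after a renorming and without smoothness. In the reflexive examples, a direction of steepest descent exists at every point.

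As in constructions of unsolvable differential equations, one coordinate serves as time, and independent obstructions are placed at a dense set of times. Each of our obstructions is a chain of infinitely many Hilbert spaces. The motion in each space records one bit, together with the position in the next space before and after that space moves. Rough knowledge of the first motion then determines infinitely many bits. By separability, this is possible for only countably many sequences of bits.

To keep the function convex, we record a position with accuracy $1/N$ by a force of order $N^{-2}$. In $L_p$ this force produces a speed of order $N^{-2/(p-1)}$, which is much larger than $1/N$ exactly when $p>3$.

Standard facts about Banach spaces used below can be found in [4]. We start with three lemmas, the first two of which are well known.

**Lemma 1.** *Let $X$ be reflexive and let $u$ be a steepest descent curve of $f$. Then for almost every $s$ there is $\xi\in\partial f(u(s))$ such that $u'(s)$ is a subgradient of the dual norm at $-\xi$.*

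**Proof:** The curve is differentiable almost everywhere. Take an interior point $s$ where $u'(s)$ exists and (1) holds, and take $\xi\in\partial f(u(s))$ of least norm. The function $f\circ u-\langle u,\xi\rangle$ has a minimum at $s$. Hence $\langle u'(s),-\xi\rangle=\lambda_f(u(s))=\|\xi\|$, while $\|u'(s)\|\le1$. $\square$

Let $H=\ell_2$. All Hilbert norms are denoted by $|\cdot|$. The next map goes back to Schoenberg [10].

**Lemma 2.** *There is a $1$-Lipschitz $C^\infty$ map $\Phi:H\oplus H\to H$, with bounded derivatives of each order, such that*
$$\langle\Phi(x),\Phi(y)\rangle=e^{-|x-y|^2/2}.$$

**Proof:** Let $x\mapsto G_x$ be a linear isometry of $H\oplus H$ onto a space of centered Gaussian variables in $L_2(0,1)$. Put $\Phi(x)=e^{iG_x}$, and identify the complex space $L_2(0,1)$, regarded as a real Hilbert space, with $H$. The formula and the Lipschitz bound are immediate.

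By Hölder's inequality, the multilinear maps $(h_1,\dots,h_m)\mapsto i^mG_{h_1}\cdots G_{h_m}e^{iG_x}$ are bounded uniformly in $x$. They are the successive derivatives of $\Phi$, since $|e^{is}-1-is|\le s^2$. $\square$

Let $E=\mathbf R\oplus H\oplus H$, with elements $a=(a^0,a^-,a^+)$. Put
$$o=(-2,0,0),\qquad \pi(a)=\frac{(a^-,a^+)}{2+a^0}\in H\oplus H\quad(|a|<1).$$
The map $\pi$ has bounded derivatives of each order. Moreover, $\|D\pi(a)\|\le2$ and $D\pi(a)(a-o)=0$. Fix a $C^\infty$ function $\chi:\mathbf R\to[0,1]$ which vanishes outside $(1,2)$ and equals $1$ on $[\frac54,\frac74]$.

**Lemma 3.** *There are constants $A,B,C_2,C_3,\dots$ with the following property. Let $N\ge1$, $0<\tau\le1$ and $\sigma\in\{-1,1\}$. For $a\in E$, $b\in H$ with $|a|,|b|<1$, put*
$$\Psi(a)=\sigma\Phi(N\pi(a)),\qquad F(a,b)=\frac A2|a-o|^2+\frac1{N^2}\Big(\frac{|b|^2}{16}-\langle\Psi(a),b\rangle\Big).$$
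*Then*
$$N\,|D\pi(a)\nabla_aF|\le|\nabla_aF|,\qquad -\nabla_bF=N^{-2}\big(\Psi(a)-b/8\big). \tag{3}$$
*Further, there is a convex $C^\infty$ function $g$ on $\mathbf R\oplus E\oplus H$ such that*
$$g(t,a,b)=\chi(t/\tau)^2F(a,b)+B(t/\tau)^2\quad\text{if }|(t,a,b)|\le\tfrac12. \tag{4}$$
*For each $m\ge2$, the derivatives of $g$ of orders $1,\dots,m$ are bounded by $C_m\tau^{-m}N^{m-2}$.*

**Proof:** No constant below depends on $N$, $\tau$ or $\sigma$.

(a) By the chain rule, $\|D^i\Psi\|\le K_iN^i$ for some constants $K_i\ge1$. Put $A=1+K_2+16K_1^2$. We have $\nabla_aF=A(a-o)+y$, where $|y|\le K_1/N$ and $|a-o|\ge1$. Therefore
$$N|D\pi(a)\nabla_aF|=N|D\pi(a)y|\le2K_1\le A-K_1\le|\nabla_aF|.$$
The second part of (3) is clear.

(b) The first two derivatives of $F$ in a direction $(h,w)$ satisfy
$$|DF|\le(3A+K_1)|h|+2N^{-2}|w|,$$
$$D^2F\ge(A-K_2)|h|^2-\frac{2K_1}N|h||w|+\frac{|w|^2}{8N^2}\ge|h|^2+\frac{|w|^2}{16N^2}.$$
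Hence $(DF)^2\le K\,D^2F$ for a constant $K$. The second derivative of $\chi(s)^2F(a,b)+Bs^2$ in a direction $(\varsigma,h,w)$ is thus
$$\chi^2D^2F+4\chi\chi'\varsigma\,DF+\big((\chi^2)''F+2B\big)\varsigma^2\ \ge\ \big(2B+(\chi^2)''F-4K\chi'^2\big)\varsigma^2.$$
As $F$ is bounded by a constant, this is nonnegative for a large $B$. So the right-hand side $g_0$ of (4) is convex on the open unit ball of $\mathbf R\oplus E\oplus H$. For each $m\ge2$, its derivatives of orders $0,\dots,m$ are bounded there by a constant times $\tau^{-m}N^{m-2}$.

(c) Take a $C^\infty$ function $\omega$ equal to $1$ on $(-\infty,\frac23]$ and to $0$ on $[\frac56,\infty)$. Take also a $C^\infty$ function $\vartheta$ which vanishes on $(-\infty,\frac12]$, has $\vartheta''>0$ on $(\frac12,1)$, and is affine on $[1,\infty)$. Define
$$g(z)=\omega(|z|)g_0(z)+B'\tau^{-2}\vartheta(|z|),$$
the first term being extended by zero.

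Both terms have nonnegative Hessians outside the shell $\frac23\le|z|\le\frac56$. On the shell, the Hessian of the first term has norm at most a constant times $\tau^{-2}$, and the Hessian of $\vartheta(|z|)$ is uniformly positive definite. Thus $g$ is convex for a large constant $B'$. The remaining assertions follow from (b). $\square$

We now assemble these functions. Let
$$\Gamma=\{(j,k)\in\mathbf N^2\mid k\ge j\ge3\},\qquad\tau_k=2^{-k},$$
and fix a dense sequence $(r_j)_{j\ge3}$ in $\mathbf R$. Let $Z$ be the space of all $x=(t,(x_\gamma)_{\gamma\in\Gamma})$ with $t\in\mathbf R$, $x_\gamma\in E$ and $|x_\gamma|\to0$, under the supremum norm. Given numbers $N_k\ge1$ and $\kappa_k>0$, put
$$\varepsilon_k=\kappa_kN_k^{-2},\qquad S_m=\sum_{k\ge3}k\,2^{km}N_k^{m-2}\kappa_k.$$
For a sequence of signs $\sigma=(\sigma_k)_{k\ge3}$, let $\Psi_k,F_k,g_k$ be given by Lemma 3 for $N_k,\tau_k,\sigma_k$. Define
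$$f_\sigma(x)=-t+\sum_{(j,k)\in\Gamma}\ \sum_\pm\kappa_k\Big[g_k\big(\pm(t-r_j),\,x_{j,k+1},\,x^\pm_{j,k}\big)-g_k(\mp r_j,0,0)\Big]. \tag{5}$$
Suppose $m\ge2$ and $S_m<\infty$. Each term of the series vanishes at $0$, and the series of derivatives of orders $1,\dots,m$ converge uniformly. So $f_\sigma$ is a convex $C^m$ function on $Z$. The derivatives of $f_\sigma+t$ of these orders are bounded by $C_m'S_m$, where $C_m'$ depends only on $m$.

Write $\nabla_\gamma$ for the gradient in the variable $x_\gamma$. The following auxiliary theorem contains the main argument.

**Theorem 1.** *Assume $S_2<\infty$, and let $v_k>0$ satisfy*
$$N_kv_{k+1}\ge2^{k+7}\qquad(k\ge3). \tag{6}$$
*Call a Lipschitz curve $t\mapsto x(t)=(t,(x_\gamma(t)))\in Z$, defined on a nondegenerate interval, a $\sigma$-curve if for every $\gamma=(j,k)$ and almost every $t$:*

(i) *$x_\gamma'(t)$ is a nonnegative multiple of $-\nabla_\gamma f_\sigma(x(t))$;*

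(ii) *$|x_\gamma'(t)|\ge v_k$ whenever $|\nabla_\gamma f_\sigma(x(t))|\ge\varepsilon_k/2$.*

*Then a $\sigma$-curve exists for at most countably many $\sigma$.*

**Proof:** (a) Consider a $\sigma$-curve. Shorten its interval so that each component $x_\gamma$ has length at most $\frac18$. All but finitely many components then stay in the ball of radius $\frac14$. Since $(r_j)$ is dense, we can choose $j$ such that the interval contains $[r_j-2\tau_j,r_j+2\tau_j]$, and $|x_{j,k}(t)|\le\frac14$ for all $k\ge j$ and all $t$.

Write $r=r_j$ and $x_k=x_{j,k}$. For $|t-r|\le2\tau_j$, the arguments of the terms of (5) with this index $j$ have norm at most $\sqrt3/4$, so (4) applies to them. The *windows*
$$W_k^\pm=\{t\mid\tau_k<\pm(t-r)<2\tau_k\}\qquad(k\ge j)$$
are pairwise disjoint. The term with indices $k,\pm$ contributes to the gradients $\nabla_\gamma f_\sigma$ only when $t\in W_k^\pm$. Its factor $\chi$ equals $1$ on the middle half $I_k^\pm$ of $W_k^\pm$.

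(b) For $k\ge j$ put
$$P_k^\pm=\pi\big(x_k(r\pm2\tau_k)\big),\qquad D_k=P_k^+-P_k^-,\qquad y_k^\pm=\sigma_k\Phi(N_kP_{k+1}^\pm),\qquad\rho_k=\frac{v_k\tau_k}8.$$
Let $D_k^-$ and $D_k^+$ be the two components of $D_k\in H\oplus H$. We claim that
$$|D_k^\pm-\Lambda_k^\pm y_k^\pm|\le\tfrac14\Lambda_k^\pm\quad\text{for some }\Lambda_k^\pm\ge\rho_k. \tag{7}$$

On $W_k^\pm$, the velocity of $x_{k+1}$ is a multiple of $\nabla_aF_k$. By (3), $N_k|(\pi\circ x_{k+1})'|\le|x_{k+1}'|$ there. The point $r\pm2\tau_{k+1}$ is an endpoint of $W_k^\pm$, and $\Phi$ is $1$-Lipschitz. Hence
$$|\Psi_k(x_{k+1}(t))-y_k^\pm|\le\tfrac18\qquad(t\in W_k^\pm). \tag{8}$$

On $[r-2\tau_k,r+2\tau_k]$, the coordinate $x_k^0$ is constant, and $x_k^\pm$ moves only during $W_k^\pm$. In that window, (i) and (3) give
$$(x_k^\pm)'=\theta(t)\big(\Psi_k(x_{k+1})-x_k^\pm/8\big),\qquad\theta(t)\ge0.$$
The vector in parentheses has norm between $\frac78$ and $\frac98$. So $\theta$ is bounded and measurable, and (ii) gives $\theta\ge\frac89v_k$ on $I_k^\pm$. By (8), the same vector is within $\frac14$ of $y_k^\pm$. Integration yields (7) with
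$$\Lambda_k^\pm=\frac1{2+x_k^0}\int_{W_k^\pm}\theta\ \ge\ \frac13\cdot\frac89v_k\cdot\frac{\tau_k}2\ \ge\ \rho_k.$$

(c) Consider also a $\tilde\sigma$-curve for which the same $j$ was chosen, and mark its quantities by tildes. We show that, for $k\ge j$,
$$|D_k-\tilde D_k|\le\frac{\rho_k}2\quad\Longrightarrow\quad\sigma_k=\tilde\sigma_k\ \text{ and }\ |D_{k+1}-\tilde D_{k+1}|\le\frac{\rho_{k+1}}2. \tag{9}$$
Fix a sign $\pm$ and drop the indices in (7). As $y$ and $\tilde y$ are unit vectors, the two summands in
$$\Lambda y-\tilde\Lambda\tilde y=\frac{\Lambda+\tilde\Lambda}2(y-\tilde y)+\frac{\Lambda-\tilde\Lambda}2(y+\tilde y)$$
are orthogonal. By (7) and the hypothesis of (9),
$$\frac{\Lambda+\tilde\Lambda}2\,|y-\tilde y|\le\frac{\rho_k}2+\frac{\Lambda+\tilde\Lambda}4\le\frac{\Lambda+\tilde\Lambda}2.$$
Thus $\langle y,\tilde y\rangle\ge\frac12$, that is,
$$\sigma_k\tilde\sigma_k\exp\Big(-\tfrac12N_k^2\,|P_{k+1}^\pm-\tilde P_{k+1}^\pm|^2\Big)\ge\frac12.$$
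It follows that $\sigma_k=\tilde\sigma_k$ and $|P_{k+1}^\pm-\tilde P_{k+1}^\pm|\le2/N_k$. Using both signs and (6), we get $|D_{k+1}-\tilde D_{k+1}|\le4/N_k\le\rho_{k+1}/2$.

(d) For each $\sigma$ that has a $\sigma$-curve, choose one such curve and one index $j$ as in (a). For each $j$, cover $H\oplus H$ by countably many sets of diameter at most $\rho_j/2$. Suppose two sequences have the same $j$, and their vectors $D_j$ lie in the same set. By (9) and induction, they agree for all $k\ge j$. So each of these countably many sets accounts for only finitely many sequences. $\square$

**Theorem 2.** *Let $3<p<\infty$, let $m$ be an integer with $2\le m<p-1$, and let $0<\eta\le\frac12$. On $L_p(0,1)$ there are a linear functional $\varphi$ of norm one and a convex $C^m$ function $\psi$, whose derivatives of orders $1,\dots,m$ are bounded by $\eta$, such that $f=\varphi+\psi$ has no steepest descent curve.*

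**Proof:** Let $q=p/(p-1)$ and $\beta=q-1=1/(p-1)$. Note that $m\beta<1$.

(a) We choose the parameters in the form
$$N_k=N_0L^k,\qquad\kappa_k=c\,2^{-(m+2)k}N_k^{2-m},\qquad v_k=(\varepsilon_k/3)^\beta.$$
Then $S_2\le S_m=c\sum_kk4^{-k}$. Fix $c>0$ so that $C_m'S_m\le\eta$. We have
$$N_kv_{k+1}=c'\,(N_0L^k)^{1-m\beta}\,2^{-(m+2)\beta k},$$
where $c'>0$ depends on neither $k$ nor $N_0$. Choose $L\ge1$ with $L^{1-m\beta}\ge2^{1+(m+2)\beta}$, and then $N_0\ge1$ so large that (6) holds. By Theorem 1, we can fix $\sigma$ for which there is no $\sigma$-curve.

(b) Let $Y\subset Z$ be the space of those $x$ for which $\|x\|=(|t|^p+\sum_\gamma|x_\gamma|^p)^{1/p}$ is finite. This norm dominates that of $Z$, so the bounds on the derivatives remain valid on $Y$.

Suppose that $u=(t,(x_\gamma))$ is a steepest descent curve of $f_\sigma|_Y$. Write $\xi=f_\sigma'(u)=(\xi_0,(\xi_\gamma))$. Then $\xi_\gamma=\nabla_\gamma f_\sigma(u)$, $\xi_0\le-\frac12$ and $\|\xi\|\le\frac32$. The dual of $Y$ is the corresponding $\ell_q$-sum, so Lemma 1 gives, almost everywhere,
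$$t'=\Big(\frac{|\xi_0|}{\|\xi\|}\Big)^\beta\ge3^{-\beta},\qquad x_\gamma'=-\Big(\frac{|\xi_\gamma|}{\|\xi\|}\Big)^\beta\frac{\xi_\gamma}{|\xi_\gamma|}.$$
Here $x_\gamma'=0$ if $\xi_\gamma=0$. Hence passing to the parameter $t$ is a bi-Lipschitz change of variable. After this change, (i) holds. So does (ii), because $|dx_\gamma/dt|=(|\xi_\gamma|/|\xi_0|)^\beta$. We have obtained a $\sigma$-curve, a contradiction.

(c) Suitably normalized Gaussian variables embed a separable Hilbert space isometrically in $L_q$ of any interval. Using disjoint intervals, we embed $Y^*$ isometrically in $L_q(0,1)$. Let $Q:L_p(0,1)\to Y$ be the adjoint of this embedding. Then $\|Q\|=1$ and $Q^*$ is an isometry.

The function $f=f_\sigma\circ Q$ has the required form, and $\lambda_f(x)=\lambda_{f_\sigma|_Y}(Qx)$. If $u$ were a steepest descent curve of $f$, then $Qu$ would be $1$-Lipschitz and would satisfy (1) for $f_\sigma|_Y$. This contradicts (b). $\square$

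Part (c) applies to every reflexive space whose dual contains $\ell_q(\ell_2)$ isometrically. So Theorem 2 also holds in $\ell_p(\ell_2)$ and in the Schatten $p$-class, for $3<p<\infty$.

**Corollary 1.** *Let $3<p<\infty$ and let $f$ be as in Theorem 2. For every rectifiable curve $u$ of positive length in $L_p(0,1)$, with endpoints $x$ and $y$,*
$$|f(x)-f(y)|<\int_u\lambda_f\,ds.$$
*For every $\alpha$, equation (2) has no absolutely continuous solution on any nondegenerate interval. In particular, this holds for*
$$|u'|^{p-2}u'+f'(u)=0.$$

**Proof:** The non-strict inequality always holds. In case of equality, the curve, suitably oriented and parametrized by arc length, would satisfy (1), since $\lambda_f\ge\frac12$.

A solution of (2) satisfies $\|u'\|^{\alpha-1}=\lambda_f(u)\in[\frac12,\frac32]$ and $(f\circ u)'=-\lambda_f(u)\|u'\|$. It would therefore give equality. $\square$

The presence of minimizers does not help.

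**Corollary 2.** *For $3<p<\infty$, there is a nonconstant Lipschitz convex $C^2$ function on $L_p(0,1)$ which attains its minimum, and for which every absolutely continuous solution of (2) is constant and equal to a minimizer.*

**Proof:** Take $\vartheta\circ f$, with $f$ from Theorem 2 and $\vartheta$ from the proof of Lemma 3. Since $f$ is onto $\mathbf R$, this function is nonconstant and its set of minimizers $\{f\le\frac12\}$ is nonempty. Outside that set, its derivative is a positive multiple of $f'$. An arc of a solution lying there would have positive length and give equality in Corollary 1. So every solution stays in the set of minimizers, where its velocity is zero. $\square$

Theorem 2 is false for $1<p\le2$. For these exponents, the map $\xi\mapsto|\xi|^{q-2}\xi$ from $L_q$ to $L_p$ is Lipschitz on bounded sets, so the Picard–Lindelöf theorem applies whenever $f'$ is Lipschitz. We do not settle the range $2<p\le3$, nor the case of $\ell_p$ with its usual norm.

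If the norm may be perturbed, the phenomenon occurs arbitrarily close to Hilbert space.

**Theorem 3.** *For every $0<\eta\le1$ there is a uniformly convex and uniformly smooth norm $\|\cdot\|$ on $\ell_2$, with $\|x\|\le|x|\le(1+\eta)\|x\|$, and there is a convex $C^\infty$ function $f$ on $\ell_2$ with the following properties. Its derivatives of each positive order are bounded, $\lambda_f\ge\frac12$, and $f$ has no steepest descent curve in $(\ell_2,\|\cdot\|)$.*

**Proof:** (a) Put
$$w_k=\eta4^{-k},\qquad v_k=w_k/8,\qquad N_k=2^{k+7}/v_{k+1},\qquad\kappa_k=c\,2^{-k^2}.$$
All the sums $S_m$ are finite. Choose $0<c\le1$ with $C_2'S_2\le\frac12$, and choose $\sigma$ for which there is no $\sigma$-curve. Identify $\ell_2$ with the Hilbert sum of $\mathbf R$ and the copies of $E$ indexed by $\Gamma$. Let $f$ be the restriction of $f_\sigma$ to this subspace of $Z$.

(b) Define $\|\cdot\|$ by its dual norm
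$$\|\xi\|_*=|\xi|+\sum_{\gamma=(j,k)}w_kR_\gamma(\xi),\qquad R_\gamma(\xi)=\big(\varepsilon_k^2|\xi|^2+|\xi_\gamma|^2\big)^{1/2}.$$
Since $\varepsilon_k\le1$ and $\sum_\Gamma4^{-k}=\frac1{36}$, we have $|\xi|\le\|\xi\|_*\le(1+\eta)|\xi|$. In particular, $\lambda_f\ge\frac12$.

The norm $\|\cdot\|_*$ is the sum of the Hilbert norm and a continuous seminorm, hence it is uniformly convex. Each $R_\gamma$ is an equivalent Hilbert norm, and the series of gradients converges uniformly away from $0$. So $\|\cdot\|_*$ is also uniformly smooth. By duality, $\|\cdot\|$ has both properties.

(c) Let $u=(t,(x_\gamma))$ be a steepest descent curve and $\xi=f'(u)$. Again $\xi_0\le-\frac12$ and $|\xi|\le\frac32$. By Lemma 1,
$$t'=\mu|\xi_0|,\qquad x_\gamma'=-\Big(\mu+\frac{w_k}{R_\gamma(\xi)}\Big)\xi_\gamma,\qquad\text{where}\quad\mu=\frac1{|\xi|}+\sum_\Gamma\frac{w_k\varepsilon_k^2}{R_\gamma(\xi)}.$$
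As $1\le\mu|\xi|\le2$, we have $\frac13\le t'\le2$. Take $t$ as the parameter; then (i) holds. If $|\xi_\gamma|\ge\varepsilon_k/2$, then $R_\gamma(\xi)\le4|\xi_\gamma|$, and so $|dx_\gamma/dt|\ge w_k/8=v_k$. Thus $u$ gives a $\sigma$-curve, a contradiction. $\square$

In a general Banach space the map $\Phi$ is not available. We keep the system of windows, but each group of coordinates now records a single integer, and infinite descent replaces the counting argument. In view of the existence theorem in finite dimension [1, Chapter 2], the last result characterizes the infinite-dimensional spaces.

**Theorem 4.** *Every infinite-dimensional Banach space $X$ admits an equivalent norm and a Lipschitz convex function $f$ such that, for this norm, $\lambda_f\ge\frac12$ and $f$ has no steepest descent curve.*

**Proof:** (a) If $X$ is not reflexive, James's theorem gives a functional $f$ of norm one which does not attain its norm. A steepest descent curve would give $f(u(0)-u(T))=T\ge\|u(0)-u(T)\|$, which is impossible.

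Assume from now on that $X$ is reflexive. Take a normalized basic sequence in $X^*$; it is weakly null. By the Hahn–Banach theorem, it has biorthogonal vectors in $X$ whose norms are bounded by some $K\ge1$. Name the members of the sequence
$$t,\qquad c_{j,k},\qquad a_{j,k,n}\qquad\big((j,k)\in\Gamma,\ n\ge1\big),$$
and regard them as coordinates on $X$. For $\zeta\in X^*$ and a coordinate $a$, let $\zeta[a]$ be the value of $\zeta$ at the vector biorthogonal to $a$.

(b) Put $w_k=4^{-k}$ and
$$M(\zeta)=\zeta[t]+\sum_\Gamma w_k\max\Big\{0,\ \zeta[c_{j,k}]+\sup_n\zeta[a_{j,k,n}]\Big\}.$$
This function is continuous and sublinear. We give $X$ the equivalent norm whose dual is
$$\|\zeta\|_*=\max\big\{M(\zeta),\,M(-\zeta),\,\|\zeta\|/4\big\}.$$

Let $\delta_k=w_k\tau_k/8$ and $\beta_{k,n}=2^{-n}\delta_{k+1}$. Define convex functions
$$T_{j,k,n}=\sup_{i\ge n}|a_{j,k+1,i}|,\qquad\ell_k(s)=16\Big|\frac s{\tau_k}-\frac32\Big|-6,$$
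$$G_{j,k}=-c_{j,k}+\frac1{16}\sum_{n\ge1}2^{-n}\max\big\{T_{j,k,n}-\delta_{k+1}+4\beta_{k,n},\ -\beta_{k,n}a_{j,k,n}\big\}, \tag{10}$$
$$f=-t+\eta\sum_\Gamma w_k\Big(\frac{c_{j,k}}2+\sum_\pm\max\big\{G_{j,k},\ \ell_k(\pm(t-r_j))\big\}-b_{j,k}\Big). \tag{11}$$
The constants $b_{j,k}$ are chosen so that each term vanishes at $0$. The expression in parentheses has Lipschitz constant $O(2^k)$. We can therefore fix $\eta>0$ so that $f+t$ is $1/(4K)$-Lipschitz in the original norm.

If $-\zeta\in\partial f(x)$, then $\|\zeta-t\|\le1/(4K)$. Hence $M(\zeta)\ge\frac34$, $M(-\zeta)<0$ and $\|\zeta\|/4<\frac12$. So $\lambda_f\ge\frac34$ in the new norm, and $\|\cdot\|_*=M$ near $\zeta$.

(c) Suppose that $u$ is a steepest descent curve. By Lemma 1, at almost every time there is $\zeta\in-\partial f(u)$ with $u'\in\partial M(\zeta)$. Testing this inclusion in the directions $\pm t$ and $-a_{j,k,n}$, we get $t'=1$ and $a_{j,k,n}'\ge0$ along $u$. We use $t$ as the parameter.

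The coordinates tend to zero uniformly on the compact range of $u$. So we can fix $j$ such that $u$ is defined on $[r_j-2\tau_j,r_j+2\tau_j]$ and all coordinates with first index $j$ have absolute value less than $1$ along $u$. We drop the index $j$ and use the intervals $W_k^\pm$ and $I_k^\pm$ from the proof of Theorem 1.

Along $u$ we have $|G_k|<2$. Hence the maximum in (11) with indices $k,\pm$ coincides locally with $G_k$ when $t\in I_k^\pm$, and with its second entry when $t\notin W_k^\pm$. We shall use that each $-\zeta[a]$ lies between the one-sided derivatives of $f$ along the vector biorthogonal to $a$.

(d) Let $t\notin W_k^-\cup W_k^+$. Then $\zeta[c_k]=-\eta w_k/2$. The coordinates $a_{k,n}$ enter locally only through $G_{k-1}$, and in at most one of the two maxima, so
$$|\zeta[a_{k,n}]|\le\eta w_{k-1}/16=\eta w_k/4.$$
The corresponding term of $M$ thus vanishes near $\zeta$. Consequently, *all $a_{k,n}$ have derivative zero almost everywhere outside $W_k^-\cup W_k^+$.*

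(e) Fix one of the windows $W_k^\pm$. By (d), the coordinates $a_{k+1,i}$ are constant on its closure, and so are the numbers $T_{k,n}$. These numbers decrease to $0$ as $n\to\infty$. Let $\nu$ be the least $n$ such that
$$T_{k,n}<\delta_{k+1}-3\beta_{k,n}.$$
For $n<\nu$, the first entry of the maximum in (10) is strictly the larger one. For $n>\nu$ the second entry is, because $T_{k,n}\le T_{k,\nu}<\delta_{k+1}-6\beta_{k,n}$. Therefore, on $I_k^\pm$,
$$\zeta[c_k]=\frac{\eta w_k}2,\qquad\zeta[a_{k,n}]=0\ \ (n<\nu),\qquad\zeta[a_{k,n}]=\frac{\eta w_k\delta_{k+1}}{16}\,4^{-n}\ \ (n>\nu).$$
So $\zeta[a_{k,\nu+1}]$ strictly exceeds the supremum of $\zeta[a_{k,n}]$ over $n\notin\{\nu,\nu+1\}$. It follows that
$$M\big(\zeta+s(a_{k,\nu}+a_{k,\nu+1})\big)=M(\zeta)+w_ks\quad\text{for small }|s|.$$
Hence $a_{k,\nu}'+a_{k,\nu+1}'=w_k$ almost everywhere on $I_k^\pm$. One of these two coordinates increases there by at least $w_k\tau_k/4=2\delta_k$.

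(f) For $k\ge j$, let $n_k$ be the largest $n$ such that $a_{k,n}$ increases by at least $2\delta_k$ on $[r_j-2\tau_k,r_j+2\tau_k]$. Such indices exist by (e), since all $a_{k,n}$ are nondecreasing. There are finitely many of them, since the coordinates of any vector tend to zero.

By the definition of $n_{k+1}$, we have $|a_{k+1,n_{k+1}}|\ge\delta_{k+1}$ at one of the times $r_j\pm\tau_k$. That time is an endpoint of the window $W_k^\pm$, and for this window $\nu>n_{k+1}$. Now (e) gives $n_k\ge\nu>n_{k+1}$. Thus $n_j>n_{j+1}>\cdots$ is an infinite decreasing sequence of positive integers, which is impossible. $\square$
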